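\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\rad}{\mathrm{rad}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp Sampling Bounds for SVD-Based Modal Analysis without Amplitude Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mode shapes of a freely vibrating structure can be estimated from the Singular Value Decomposition (SVD) of its sampled response. Existing guarantees depend on the gaps between the modal amplitudes, which are necessarily small when many modes are excited to a comparable level. In this paper, we determine the error of the SVD, up to constant factors, for $N$ modes with random amplitudes. With uniform sampling, the mean squared error is at most of order $\log N/(T\delta_{\min})$, where $T$ is the record length and $\delta_{\min}$ is the frequency separation. This order is attained for well-spread frequencies that are off the sampling grid, so the threshold for accurate recovery is $N\log N$ samples per sensor. With $m$ random time samples or Gaussian measurements, the error is of order $\min(1,N/\sqrt m)$, so the threshold is $N^2$. In all three cases the error is governed by the mean Gershgorin radius of the sampling Gram matrix. We also show that randomizing the sampling rate achieves $N\log N$ for every set of distinct frequencies.
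\end{abstract}

\section{Introduction}

\subsection{Modal analysis with the SVD}

Changes in the mode shapes of a bridge or building can reveal damage. When vibration data is gathered by battery-powered sensors, one would like to estimate these shapes from as few measurements as possible. A particularly simple estimator stacks the sensor records into a matrix and returns its left singular vectors~\cite{FK}.

Park, Wakin, and Gilbert~\cite{PWG} proved finite-sample guarantees for this estimator under three schemes: uniform time sampling, random time sampling, and multiplication of uniform samples by a random matrix. Each of their bounds has two factors. One measures how far the sampled modal oscillations are from orthogonal. The other is essentially the inverse of the relative gap between the amplitude of a mode and the nearest other amplitude.

\subsection{Structures with many comparable modes}

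The amplitudes are set by the excitation. If a broadband disturbance gives $N$ modes comparable amplitudes, most relative gaps are $O(1/N)$, and the bounds of~\cite{PWG} call for at least $N^2\log N$ measurements per sensor. It is natural to ask how many the SVD really needs in this situation, and which scheme is best.

A heuristic suggests that the gaps are misleading. Two modes should be confused only if their relative amplitude gap is smaller than the correlation between their sampled oscillations. Under uniform sampling, the strongest correlations are between neighbors in frequency, and these are rarely neighbors in amplitude. For random amplitudes, the chance that a mode is confused with another should then be the sum of its correlations with all the others. This sum is its Gershgorin radius.

The heuristic ignores couplings through intermediate modes, which can either reinforce or cancel the direct ones. They must be controlled in a regime where the perturbation exceeds the typical eigenvalue gap by a factor of nearly $N$.

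\subsection{Contributions}

We prove upper and lower bounds that confirm the heuristic for all three schemes. Table~\ref{tab} lists the resulting measurement counts. For uniform sampling, the record length prescribed in~\cite{PWG} for well-separated amplitudes turns out to suffice for random amplitudes, and its logarithmic factor is necessary. The two randomized schemes need more measurements by a factor of $N/\log N$.

The attraction of random time sampling is that its sample count does not depend on the frequencies. We show that uniform sampling at a random rate has the same property and needs only on the order of $N\log N$ samples.

\begin{table}[t]
\centering
\caption{Order of the number of measurements per sensor needed to recover most of $N$ modes with i.i.d.\ amplitudes. The first row assumes $\delta_{\max}\asymp N\delta_{\min}$.}
\label{tab}
\begin{tabular}{lll}
\hline
Scheme & From~\cite{PWG} & This paper\\
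\hline
Uniform times & $N^2\log N$ & $N\log N$, sharp\\
Random times & $N^3\log N$ & $N^2$, sharp\\
Gaussian matrix & $N^3$ & $N^2$, sharp\\
Random rate & -- & $N\log N$\\
\hline
\end{tabular}
\end{table}

\section{Background}

We use the undamped, noiseless model and the notation of~\cite{PWG}, writing $\{x\}$ for a vector and $[X]$ for a matrix. The analytic signal observed by $N\ge2$ sensors is
\[
\{v(t)\}=\sum_{n=1}^N\{\psi_n\}A_ne^{i\omega_nt},
\]
where the mode shapes $\{\psi_n\}$ are orthonormal. We order the frequencies increasingly and assume $\delta_{\min}\le|\omega_l-\omega_n|\le\delta_{\max}$ for $l\ne n$.

Sampling at $M\ge N$ times $t_1,\dots,t_M$ gives the data matrix $[V]=[\Psi][\Gamma][S]$. Here $[\Psi]$ has columns $\{\psi_n\}$, $[\Gamma]=\sqrt M\diag(A_n)$, and $[S]_{n,k}=e^{i\omega_nt_k}/\sqrt M$. The estimates $\{\hat\psi_j\}$ are the left singular vectors of $[V]$, or of $[V][\Phi]$ if the samples are compressed by an $M\times M'$ matrix $[\Phi]$. The sampling Gram matrix is $[G]=[S][S]^*$ or $[G]=[S][\Phi][\Phi]^*[S]^*$, respectively, and we put $[\Delta]=[G]-[I]$.

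The record length $T$ equals $MT_s$ for uniform sampling with interval $T_s$. Random sample times are independent and uniform on $[0,T]$. In~\cite{PWG}, Gershgorin's theorem is used to obtain $\|[\Delta]\|_2\le\epsilon$ for uniform sampling with $T_s=\pi/\delta_{\max}$ and $T\delta_{\min}$ of order $(\log N)/\epsilon$. The resulting bound on a mode shape is useful when $\epsilon$ is below the relative amplitude gap of that mode.

\section{Problem Formulation}

\subsection{Random amplitudes}

Let $a_n=|A_n|^2$. The phases of the $A_n$ are arbitrary, and the amplitudes are independent of the sampling scheme. We use two assumptions.

\smallskip
\noindent\textbf{(A1)} The $a_n$ are independent, and each $\log a_n$ has a density bounded by $\rho\ge1$.

\smallskip
\noindent\textbf{(A2)} The $a_n$ are i.i.d.\ with a fixed density $f$ that is bounded away from zero on some interval. Moreover, $(1+a)f(a)$ is bounded and $\E a_n^2<\infty$.

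\smallskip
Assumption (A1) allows any nonzero nominal amplitudes, even equal ones, each multiplied by an independent random factor. Assumption (A2) implies (A1), and it holds for standard complex Gaussian $A_n$.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. They are absolute under (A1) and may depend on $f$ under (A2).

\subsection{The error and the Gershgorin radius}

Singular vectors have arbitrary phases and carry no mode labels. We therefore minimize over phases $\theta_n$ and permutations $\sigma$ and define
\[
\Err=\min_{\sigma,\theta}\frac1N\sum_{n=1}^N
\big\|\{\psi_n\}-e^{i\theta_n}\{\hat\psi_{\sigma(n)}\}\big\|_2^2\le2 .
\]
We will compare this error with the mean Gershgorin radius
\[
\rad=\frac1N\sum_{l\ne n}|[\Delta]_{l,n}| .
\]

\subsection{Earlier analyses}

The inequality of Montgomery and Vaughan~\cite{MV} and Moitra's Vandermonde bound~\cite{Moitra} remove the logarithm from the estimate of $\|[\Delta]\|_2$, but the dependence on amplitude gaps remains. Jirak and Wahl~\cite{JW} prove relative perturbation bounds when $\max_{l,k}|[\Delta]_{l,k}|$ times a ``relative rank'' is small. Under (A2) the relative rank of a typical mode is of order $N\log N$, so their bounds require $N^2$ measurements, up to logarithms, in each scheme. Li, Yang, Tang, and Wakin~\cite{LYTW} obtain exact recovery with a different estimator, based on semidefinite programming. Our lower bounds concern only the SVD.

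The heuristic in the Introduction is Levitov's resonance count for disordered systems with long-range coupling~\cite{Lev}. Bogomolny and Giraud~\cite{BG} connect such systems with structured matrices by numerical and physical arguments. The rigorous localization criterion of Aizenman and Molchanov~\cite{AM} involves $(1-s)^{-1}\sum_l|[\Delta]_{l,n}|^s$ with $s<1$. For uniform sampling, the best choice of $s$ makes this small only when $T\delta_{\min}\gg\log^2N$. For a diagonal matrix plus a Wigner matrix, the transition is well understood~\cite{vSW,CEH}, and it predicts the $N^2$ threshold for Gaussian compression. Those results require independent entries, whereas for random times and evenly spaced frequencies $[\Delta]$ is Toeplitz.

Our proofs use several classical tools: spectral averaging~\cite{SW}, Boole's lemma, the tuning of one diagonal entry into resonance (see~\cite{AW} for the last two), and displacement rank~\cite{KS}. Random dilation of the frequencies is borrowed from sparse Fourier algorithms~\cite{GMS}.

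\section{Main Results}

We treat the sampling schemes in turn. All proofs are in the Appendix.

\subsection{Uniform time sampling}

Let $t_k=(k-1)T_s$. Our first result involves no amplitude gaps.

\begin{theorem}\label{thm:up}
Assume (A1) and $T_s\le\pi/\delta_{\max}$. Then
\[
\E\,\Err\le C\rho\,\frac{\log N}{T\delta_{\min}} .
\]
\end{theorem}

With $T_s=\pi/\delta_{\max}$, an expected error of at most $\epsilon$ is therefore reached once
\[
M\ge\frac{C\rho\log N}{\epsilon}\,\frac{\delta_{\max}}{\delta_{\min}} .
\]
Since $N\,\Err$ is the total squared error, every mode is accurate with high probability once $T\delta_{\min}\gg\rho N\log N$.

A converse must exclude frequencies on the Fourier grid, for which $[\Delta]=[0]$. It is enough to assume that a fixed fraction of neighboring modes are correlated.

\begin{theorem}\label{thm:low}
Assume (A2) and $T_s\le\pi/\delta_{\max}$. Fix $\kappa\in(0,1)$ and suppose that
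\begin{equation}\label{eq:leak}
|[\Delta]_{n,n+1}|\ge\frac{\kappa}{T\delta_{\min}}
\quad\text{for at least $\kappa N$ indices $n$.}
\end{equation}
If $N\ge C$ and $T\delta_{\min}\ge C$, then
\[
\E\,\Err\ge c\min\Big(1,\frac{N\log N}{T\delta_{\max}}\Big),
\qquad \rad\ge c\,\frac{N\log N}{T\delta_{\max}},
\]
where $c$ and $C$ depend only on $f$ and $\kappa$.
\end{theorem}

To interpret~\eqref{eq:leak}, put $d_n=\omega_{n+1}-\omega_n$. Then
\[
|[\Delta]_{n,n+1}|=\frac{|\sin(Td_n/2)|}{M\sin(T_sd_n/2)}\ge\frac{2|\sin(Td_n/2)|}{Td_n}.
\]
The condition thus holds if a fixed fraction of the gaps are $O(\delta_{\min})$ and have $Td_n/2\pi$ bounded away from the integers.

When in addition $\delta_{\max}\asymp N\delta_{\min}$, the two theorems and the entry bound~\eqref{eq:decay} below give
\[
\E\,\Err\asymp\min(1,\rad)\asymp\min\Big(1,\frac{\log N}{T\delta_{\min}}\Big).
\]
At $T_s=\pi/\delta_{\max}$, the expected error then tends to zero if and only if $M/(N\log N)\to\infty$. The logarithm in~\cite{PWG} can be removed from the conditioning of $[S]$, but it cannot be removed from the mode shape error.

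\subsection{Uniform sampling at a random rate}

The sample count above grows with $\delta_{\max}/\delta_{\min}$. One random number shared by the sensors removes this dependence.

\begin{theorem}\label{thm:rate}
Assume (A2). Draw $T_s$ uniformly from $(0,2\pi/\delta_{\min}]$ and let $t_k=(k-1)T_s$. Then
\[
\E\,\Err\le C\,\frac{N\log M}{M}.
\]
\end{theorem}

Thus $M\gg N\log N$ suffices for any frequencies, and $\delta_{\max}$ need not be known. The price is a record as long as $2\pi M/\delta_{\min}$. The samples are usually aliased, which does not affect the validity of the bound.

\subsection{Random time sampling and random matrix multiplication}

For random time sampling, let $m=M$. For random matrix multiplication, sample uniformly with $T_s\le\pi/\delta_{\max}$, let $[\Phi]$ have i.i.d.\ $\mathcal N(0,1/M')$ entries, and let $m=M'$.

\begin{theorem}\label{thm:rand}
Assume (A2), $m\ge CN$, and $T\delta_{\min}\ge\sqrt{m/N}\,\log N$. Then, for both schemes,
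\[
\E\,\Err\asymp\min(1,\E\,\rad)\asymp\min\Big(1,\frac N{\sqrt m}\Big).
\]
\end{theorem}

Up to a constant, the condition on $T$ is that of~\cite{PWG} with $\epsilon=\sqrt{N/m}$. The lower bound persists however long the record is. Randomization gives every pair of modes a correlation of order $m^{-1/2}$, including the pairs with nearly equal amplitudes.

Our results concern the error averaged over the modes, and we do not determine the leading constants. Noise and damping are not covered.

\appendix

We first develop tools common to all the schemes and then prove each theorem. We drop the brackets around vectors and matrices, write $\|\cdot\|$ for the Euclidean and spectral norms, and write $e_n$ for the coordinate vectors. Unless stated otherwise, $G=I+\Delta$ is a deterministic positive definite matrix. Random schemes are handled by conditioning on $G$.

\subsection{Perturbation analysis}

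Let $D=\diag(\sqrt{a_n})$ and $H=DGD$, with eigenvalues $\lambda_j>0$ and orthonormal eigenvectors $\phi_j$. The eigenvalues are almost surely simple. Indeed, the discriminant of $D^2G$ is a polynomial in the $a_n$, and by the min-max principle it is nonzero when all ratios $a_{n+1}/a_n$ exceed the condition number of $G$.

Since $\Gamma$ is $\sqrt M D$ times a diagonal unitary matrix,
\[
p_{nj}:=|\phi_j(n)|^2=|\psi_n^*\hat\psi_j|^2 .
\]
The matrix $(p_{nj})$ is doubly stochastic. Define
\[
\Mix=\frac1N\sum_{n,j}p_{nj}(1-p_{nj})=\frac1N\sum_j\sum_{l\ne n}p_{lj}p_{nj}.
\]

\begin{lemma}\label{lem:mix}
We have $\Mix/2\le\Err\le2\,\Mix$.
\end{lemma}
\begin{proof}
Optimizing the phases gives $\Err=\min_\sigma\frac2N\sum_n(1-\sqrt{p_{n\sigma(n)}})$. By Birkhoff's theorem, $(p_{nj})$ is an average of permutation matrices. Hence $\sum_{n,j}p_{nj}^2\le\max_\sigma\sum_np_{n\sigma(n)}$, which gives the upper bound. For every $\sigma$,
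\[
N\,\Mix\le\sum_n(1-p_{n\sigma(n)}^2)\le4\sum_n(1-\sqrt{p_{n\sigma(n)}}).\qedhere
\]
\end{proof}

It therefore suffices to estimate $\Mix$. Put $K(\lambda)=G-\lambda D^{-2}$, so that $K(\lambda_j)D\phi_j=0$. A superscript $(n)$ denotes deletion of row and column $n$. If $\lambda$ is not an eigenvalue of $H^{(n)}$, let $R_n(\lambda)$ be the matrix
\[
(K^{(n)})^{-1}=D^{(n)}(H^{(n)}-\lambda)^{-1}D^{(n)},
\]
padded with zeros in row and column $n$. Define
\begin{align*}
\chi^n&=e_n-R_n\Delta e_n,\\
\gamma_n&=(G\chi^n)(n)=1+\Delta_{nn}-e_n^*\Delta R_n\Delta e_n,\\
q_n&=\|D^{-1}(\chi^n-e_n)\|^2 .
\end{align*}
These functions of $\lambda$ do not depend on $a_n$. They satisfy
\begin{equation}\label{eq:chi}
\chi^n(n)=1,\qquad K\chi^n=(\gamma_n-\lambda/a_n)e_n .
\end{equation}

The identity $p_{nj}\prod_{k\ne j}(\lambda_j-\lambda_k)=\det(\lambda_j-H^{(n)})$ shows that $R_n(\lambda_j)$ exists exactly when $p_{nj}>0$. In that case, at $\lambda=\lambda_j$,
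\begin{equation}\label{eq:eig}
a_n=\frac{\lambda}{\gamma_n},\quad
\chi^n=\frac{D\phi_j}{\sqrt{a_n}\,\phi_j(n)},\quad
p_{nj}=\frac1{1+a_nq_n}.
\end{equation}

\begin{lemma}[Spectral averaging]\label{lem:avg}
Fix all amplitudes except $a_n$, and let $f_n$ be its density. For $F\ge0$,
\[
\E_{a_n}\sum_jp_{nj}F(\lambda_j)
=\int F(\lambda)\,a(\lambda)f_n(a(\lambda))\frac{d\lambda}{\lambda},
\]
where $a(\lambda)=\lambda/\gamma_n(\lambda)$ and the integral is over $\lambda>0$ with $\gamma_n(\lambda)>0$.
\end{lemma}
\begin{proof}
By~\eqref{eq:chi}, the eigenvalues with $p_{nj}>0$ are the solutions of $a(\lambda)=a_n$. From $R_n'=R_nD^{-2}R_n$ we get $\gamma_n'=-q_n$. Hence $d\log a/d\log\lambda=1+aq_n$, which equals $1/p_{nj}$ at such a solution. Now change variables.
\end{proof}

By~\eqref{eq:eig}, any function of $a_n$ and of the direction of $\phi_j$ can be written as $F(\lambda_j)$ here. For an event $\mathcal A$ depending on the amplitudes and on $j$, we write $\PP_n(\mathcal A)=\E\sum_jp_{nj}1_{\mathcal A}$. This is a probability measure.

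\begin{lemma}\label{lem:tail}
Let $u,v$ be deterministic unit vectors, let $t>0$, and put $\mathcal S=\{\lambda>0:|u^*R_n(\lambda)v|\ge t\}$.

(a) Under (A1), if $\|\Delta\|\le1/2$, then $\PP_n(\lambda_j\in\mathcal S)\le C\rho/t$.

(b) Under (A2), the Lebesgue measure of $\mathcal S$ has expectation at most $C/t$, and
\begin{gather*}
\PP_n(\lambda_j\in\mathcal S,\ \lambda_j\ge a_n/2)\le C/t,\\
\PP_n(\lambda_j<a_n/2)\le C\|\Delta e_n\|.
\end{gather*}
\end{lemma}
\begin{proof}
By polarization we may take $u=v$. Write
\[
F(\lambda)=u^*R_n(\lambda)u=\sum_k\frac{m_k}{\mu_k-\lambda},
\]
with distinct $\mu_k>0$, $m_k>0$, and $\sum_km_k\le\|Du\|^2$. For real $s\ne0$, the equation $F=s$ has one root $x_k(s)$ adjacent to each pole, and
\[
1-\frac{F(\lambda)}s=\prod_k\frac{x_k(s)-\lambda}{\mu_k-\lambda}.
\]
Apart from the poles, $\{|F|\ge t\}$ is the union of the intervals $[x_k(t),x_k(-t)]$. Expanding the product at infinity shows that their total length is $2\sum_km_k/t$. This is Boole's lemma. Evaluating the product at zero shows that, for $t>F(0)$, their measure under $d\lambda/\lambda$ is
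\[
\log\frac{t+F(0)}{t-F(0)} .
\]

In case (a), $F(0)\le2$ and $af_n(a)\le\rho$. Lemma~\ref{lem:avg} gives the claim for $t\ge4$, and the claim is trivial for $t<4$.

In case (b), the first claim follows from $\E\|Du\|^2\le C$. The second follows from Lemma~\ref{lem:avg}, because $af(a)/\lambda\le2f(a)$ when $\lambda\ge a/2$. For the third, note that
\[
\sum_jp_{nj}(\lambda_j-a_n)^2=\|(H-a_n)e_n\|^2=a_n\|D\Delta e_n\|^2 .
\]
By the Markov and Cauchy--Schwarz inequalities, $\PP_n(\lambda_j<a_n/2)$ is at most
\[
2|\Delta_{nn}|+2\,\E a_n^{-1/2}\;\E\Big(\sum_{l:\,l\ne n}a_l|\Delta_{ln}|^2\Big)^{1/2}.
\]
This is at most $C\|\Delta e_n\|$, since $f$ is bounded.
\end{proof}

The next lemma is the main step in the upper bounds. It shows that two indices can share an eigenvector only if one of them falls in an event of the kind just estimated. It requires no expansion in powers of $\Delta$.

\begin{lemma}\label{lem:comm}
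Let $h=\diag(h_n)$ be complex, and suppose that $Gh-hG=XY^*$. If $p_{lj}p_{nj}>0$, then
\[
|h_l-h_n|\le\|Y^*R_l(\lambda_j)X\|+\|Y^*R_n(\lambda_j)X\| .
\]
\end{lemma}
\begin{proof}
Let $\xi=D\phi_j$ and $\lambda=\lambda_j$. Since $K\xi=0$ and $h$ commutes with $D$, we have $K(h-h_n)\xi=XY^*\xi$. The $n$th entry of $(h-h_n)\xi$ vanishes, so $(h-h_n)\xi=R_nXY^*\xi$. Subtracting the same identity for $l$ gives
\[
(h_l-h_n)\xi=(R_n-R_l)XY^*\xi .
\]
If $h_l\ne h_n$, then $Y^*\xi\ne0$. This vector is then an eigenvector of $Y^*(R_n-R_l)X$ with eigenvalue $h_l-h_n$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:up} and~\ref{thm:rate} (upper bounds)}

For uniform sampling put $z_n=e^{i\omega_nT_s}$. If the $z_n$ are distinct, then $G$ is positive definite because $M\ge N$. We have $G_{nn}=1$, and summing a geometric series gives
\begin{equation}\label{eq:disp}
(z_n-z_l)G_{ln}=\frac{z_n}M\big(1-z_l^M\bar z_n^M\big).
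\end{equation}
Thus $|\Delta_{ln}|\le2w_{ln}$ for $l\ne n$, where
\[
w_{ln}=\min\Big(1,\frac1{M|z_l-z_n|}\Big).
\]

\begin{lemma}\label{lem:nodes}
Let the $z_n$ be distinct. Under (A1), if $\|\Delta\|\le1/2$, then
\[
N\,\E\,\Mix\le C\rho\sum_{l\ne n}w_{ln}.
\]
Under (A2), the same bound holds without the factor $\rho$ and with no condition on $\|\Delta\|$.
\end{lemma}
\begin{proof}
We estimate $\E\sum_j\sum_{l\ne n}p_{lj}p_{nj}$. Under (A2), set $\rho=1$ and first discard the terms with $\lambda_j<\max(a_l,a_n)/2$. By Lemma~\ref{lem:tail}(b), they contribute at most
\[
C\sum_n\|\Delta e_n\|\le C\sum_{l\ne n}w_{ln}.
\]
In that case, events under $\PP_n$ below are understood to include $\lambda_j\ge a_n/2$.

A pair with $|z_l-z_n|\le1/M$ contributes at most $1=w_{ln}$. Every other pair satisfies $r<|z_l-z_n|\le2r$ for some $r=2^k/M\le2$ with $k\ge0$, and we call it an $r$-pair.

Fix $r$. Choose a maximal set of points $\zeta$ on the unit circle at mutual distances at least $r$. Let $\Lambda_\zeta$ consist of the indices $n$ that belong to some $r$-pair and satisfy $|z_n-\zeta|\le3r$. Each $r$-pair lies in some $\Lambda_\zeta$, and each index lies in at most $C$ of these sets.

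Fix $\zeta$ and define, for all $n$,
\[
h_n=\frac r{(1+r)\zeta-z_n}.
\]
Then
\begin{gather*}
|h_n|^2=\frac{r^2}{r^2+(1+r)|z_n-\zeta|^2},\\
h_n-h_l=h_lh_n(z_n-z_l)/r .
\end{gather*}
On $\Lambda_\zeta$ we have $|h_n|^2\ge1/28$, so every $r$-pair in $\Lambda_\zeta$ has $|h_l-h_n|\ge1/28$. By~\eqref{eq:disp},
\[
(Gh-hG)_{ln}=\frac{h_lh_nz_n}{rM}\big(1-z_l^M\bar z_n^M\big).
\]
Hence $Gh-hG=XY^*$, where $X$ and $Y$ each have two columns, all of squared norm $\|h\|_F^2/(rM)$. For $n\in\Lambda_\zeta$, the triangle inequality gives
\[
\|h\|_F^2\le C\sum_{l:\,l\ne n}\min\Big(1,\frac{r^2}{|z_l-z_n|^2}\Big)=:C\nu_n(r).
\]
Here the term $|h_n|^2\le1$ has been absorbed, since $\nu_n(r)\ge1/4$ for a member of an $r$-pair.

By Lemma~\ref{lem:comm} and $\sum_lp_{lj}=1$, the $r$-pairs in $\Lambda_\zeta$ contribute at most
\[
2\sum_{n\in\Lambda_\zeta}\PP_n\Big(\|Y^*R_n(\lambda_j)X\|\ge\frac1{56}\Big).
\]
Applying Lemma~\ref{lem:tail} to the four entries of $Y^*R_nX$ bounds this by $\frac{C\rho}{rM}\sum_{n\in\Lambda_\zeta}\nu_n(r)$. We now sum over $\zeta$ and $r$. The result follows because, for $d>0$,
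\[
\sum_{r=2^k/M,\ k\ge0}\frac{\min(1,r^2/d^2)}{rM}\le4\min\Big(1,\frac1{Md}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Put $g=1/(T\delta_{\min})$. Since $T_s\le\pi/\delta_{\max}$,
\begin{equation}\label{eq:chord}
\tfrac2\pi T_s|\omega_l-\omega_n|\le|z_l-z_n|\le T_s|\omega_l-\omega_n|.
\end{equation}
Therefore
\begin{equation}\label{eq:decay}
|\Delta_{ln}|\le2w_{ln}\le\pi g/|l-n| .
\end{equation}
The row sums of these bounds are at most $2\pi g(1+\log N)$. If this number exceeds $1/2$, the theorem follows from $\Err\le2$. Otherwise $\|\Delta\|\le1/2$, and Lemmas~\ref{lem:mix} and~\ref{lem:nodes} apply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The $z_n$ are almost surely distinct. For $l\ne n$, the angle $(\omega_l-\omega_n)T_s$ is uniform on an interval of length at least $2\pi$. Its density modulo $2\pi$ is thus at most $1/\pi$, and
\[
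\E w_{ln}\le\frac1\pi\int_{-\pi}^{\pi}\min\Big(1,\frac\pi{2M|\theta|}\Big)d\theta\le\frac{C\log M}M .
\]
Apply Lemma~\ref{lem:nodes} under (A2), conditionally on $T_s$.
\end{proof}

\subsection{Counting resonances}

Both lower bounds use the following construction. Assume (A2) and fix $\epsilon\in(0,1)$. Choose $\lambda_0>0$ near which $f$ is bounded away from zero. For $L\ge4$ put
\begin{gather*}
J=\lambda_0\big[1-\tfrac1L,1+\tfrac1L\big],\qquad
J^+=\lambda_0\big[1-\tfrac2L,1+\tfrac2L\big],\\
B=[1/L,L]\setminus J^+ .
\end{gather*}
Take $L$ so large that $f$ is bounded away from zero on $J^+$ and
\[
\PP(a_n\notin B)+L^{-2}\E a_n\le\epsilon/2 .
\]
Then take $\eta\le\epsilon/L$ sufficiently small in terms of $L$ and $f$. Constants may now depend on these choices, except that those in $O(\cdot)$ do not depend on $\eta$.

Let $\lambda$ be uniform on $J$ and independent of the amplitudes. All principal submatrices of $K=K(\lambda)$ are almost surely invertible. Call an index $n$ \emph{calm} if $|\gamma_n-1|\le\eta$ and $q_n\le\eta^2$. This property does not depend on $a_n$. Call $n$ \emph{good} if it is calm, $a_n\in B$, and $\|D\Delta e_n\|\le L\|\Delta e_n\|$.

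We will use one observation repeatedly. If $\lambda\in J$ and $\gamma_n=1+O(\eta)$, then $\lambda/\gamma_n\in J^+$, so the weight in Lemma~\ref{lem:avg} is at least $c$.

\begin{lemma}\label{lem:res}
(i) There is $c_0>0$ such that, if $\E\,\Mix\le c_0$ and $\|\Delta\|_F^2\le c_0N$, then the expected number of indices that are not good is at most $\epsilon N$.

(ii) For distinct good indices $l,n$,
\begin{gather*}
|\chi^n(l)|\asymp|(\Delta\chi^n)(l)|\asymp|(K^{-1})_{ln}|,\\
|(\Delta\chi^n)(l)-\Delta_{ln}|\le\epsilon\|\Delta e_l\| .
\end{gather*}

(iii) We have $N\,\E\,\Mix\ge c\,\E\sum_{l\ne n\text{ good}}|\chi^n(l)|$.
\end{lemma}
\begin{proof}
(i) The formula for $\gamma_n$ and Lemma~\ref{lem:tail}(b) give
\begin{align*}
\PP(|\gamma_n-1|>\eta)&\le1_{\{|\Delta_{nn}|>\eta/2\}}+C\|\Delta e_n\|^2\\
&\le C\|\Delta e_n\|^2 .
\end{align*}
If $|\gamma_n-1|\le\eta$ and $q_n>\eta^2$, then $aq_n/(1+aq_n)\ge c$ at $a=\lambda/\gamma_n$. By~\eqref{eq:eig} and Lemma~\ref{lem:avg}, this event has probability at most $C\,\E\sum_jp_{nj}(1-p_{nj})$. The other two conditions for being good fail with total probability at most $\epsilon/2$. Summing over $n$ proves (i).

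(ii) We have $|1-\lambda/a|\asymp1$ for $\lambda\in J$ and $a\in B$. Thus $b_n:=\gamma_n-\lambda/a_n$ satisfies $|b_n|\asymp1$ for good $n$. By~\eqref{eq:chi},
\[
(K^{-1})_{ln}=\frac{\chi^n(l)}{b_n},\qquad
(\Delta\chi^n)(l)=\Big(\frac\lambda{a_l}-1\Big)\chi^n(l).
\]
Also $|(\Delta(\chi^n-e_n))(l)|\le\|D\Delta e_l\|\sqrt{q_n}\le L\eta\|\Delta e_l\|$.

(iii) Fix $l\ne n$ and all amplitudes except $a_l$ and $a_n$. Let $\alpha$ and $\beta$ be the solutions of $(K\xi)(k)=0$ for all $k\ne l,n$, normalized by
\[
\alpha(n)=\beta(l)=1,\qquad\alpha(l)=\beta(n)=0 .
\]
They do not depend on $a_l$ or $a_n$. Put $\tau=(G\alpha)(l)$. Since $K$ is Hermitian, $(G\beta)(n)=\bar\tau$, and both $(G\alpha)(n)$ and $(G\beta)(l)$ are real.

Let $J'$ be the set of $\lambda\in J$ for which $l$ and $n$ are both good with positive probability over $(a_l,a_n)$. When they are both good, $\chi^n(l)$ and $\chi^l(n)$ are $O(\eta)$, and
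\[
\alpha=\frac{\chi^n-\chi^n(l)\chi^l}{1-\chi^n(l)\chi^l(n)},\qquad
K\alpha=\frac{b_ne_n-\chi^n(l)b_le_l}{1-\chi^n(l)\chi^l(n)} .
\]
The formulas for $\beta$ are symmetric. It follows that $|\tau|\asymp|\chi^n(l)|$ whenever both indices are good. It also follows that, for almost every $\lambda\in J'$,
\begin{gather*}
|(G\alpha)(n)-1|+|(G\beta)(l)-1|+|\tau|=O(\eta),\\
\sum_{k\ne l,n}\frac{|\alpha(k)|^2+|\beta(k)|^2}{a_k}\le1 .
\end{gather*}
These two estimates no longer involve $a_l$ or $a_n$.

For such a $\lambda$ with $\tau\ne0$, consider the values of $a_l$ satisfying
\[
|\tau|\le(G\beta)(l)-\lambda/a_l\le2|\tau| .
\]
They form a subinterval of $J^+$ of probability at least $c|\tau|$. On this interval,
\[
\chi^n=\alpha+t\beta,\qquad t=\frac{-\tau}{(G\beta)(l)-\lambda/a_l},
\]
and $1/2\le|t|\le1$. Hence $\gamma_n=(G\alpha)(n)+t\bar\tau=1+O(\eta)$. At $a_n=\lambda/\gamma_n$, the $l$th entry of the normalized eigenvector $D^{-1}\chi^n/\|D^{-1}\chi^n\|$ therefore has modulus at least $c$. Lemma~\ref{lem:avg} and Tonelli's theorem give
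\begin{align*}
\E_{a_l,a_n}\sum_jp_{nj}p_{lj}&\ge c\int_{J'}|\tau|\,d\lambda\\
&\ge c\,\E_{a_l,a_n}\int_J|\chi^n(l)|\,1_{\{l,n\text{ good}\}}\,d\lambda .
\end{align*}
Average over the other amplitudes and sum over $l\ne n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low} (uniform sampling)}

We must rule out cancellation in the distant entries of $K^{-1}$. Displacement rank does this deterministically. Let $Z=\diag(z_n)$.

\begin{lemma}\label{lem:rank}
Assume $T_s\le\pi/\delta_{\max}$. Let $R$ be Hermitian, and suppose that $ZR-RZ$ has rank at most two. Let $\{n_i,n_i+1\}$, with $n_1<\dots<n_k$ and $k\ge2$, be disjoint pairs satisfying $|R_{n_i,n_i+1}|\ge\nu>0$. Then the sum of $|R_{ln}|$ over distinct $l,n$ in the union of these pairs is at least
\[
c\,\nu\,\frac{\delta_{\min}}{\delta_{\max}}\,k^2\log k .
\]
\end{lemma}
\begin{proof}
The matrix $Q=ZR-RZ$ has zero diagonal and satisfies $|Q_{ln}|=|Q_{nl}|$. Take two of the pairs, $\{x,x'\}$ and $\{y,y'\}$. The minor of $Q$ with rows $x,x',y$ and columns $x,x',y'$ vanishes. Expanding it and dividing by $|Q_{xx'}|$ gives
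\[
|Q_{xx'}||Q_{yy'}|\le|Q_{xy}||Q_{x'y'}|+|Q_{xy'}||Q_{x'y}| .
\]
By~\eqref{eq:chord}, both factors on the left are at least $\frac2\pi T_s\delta_{\min}\nu$. So one of the four entries on the right is at least $cT_s\delta_{\min}\nu$. Using~\eqref{eq:chord} again, some entry of $R$ linking pairs $i$ and $i+d$ has modulus at least
\[
\frac{c\,\nu\,\delta_{\min}}{\omega_{n_{i+d}+1}-\omega_{n_i}} .
\]
For fixed $d$, the $k-d$ denominators sum to at most $(d+1)\delta_{\max}$. By Cauchy--Schwarz, their reciprocals sum to at least $(k-d)^2/((d+1)\delta_{\max})$. Now sum over $1\le d<k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $g=1/(T\delta_{\min})$. By~\eqref{eq:disp}, $ZG-GZ$ has rank at most two. Selecting the more frequent parity of $n$ in~\eqref{eq:leak} gives at least $\kappa N/2$ disjoint pairs. Lemma~\ref{lem:rank} with $R=G$ then proves the bound on $\rad$.

For the error, use Lemma~\ref{lem:res} with $\epsilon=\kappa/12$. If $\E\,\Mix>c_0$, we are done. By~\eqref{eq:decay}, $\|\Delta e_n\|\le6g$, so $\|\Delta\|_F^2\le c_0N$ once $T\delta_{\min}\ge C$. By part (i), with probability at least $1/2$, at most $\kappa N/6$ indices are not good.

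On this event, at least $2\kappa N/3$ of the pairs in~\eqref{eq:leak} consist of good indices, and we can select at least $\kappa N/3$ disjoint ones. For each of these, part (ii) gives $|(\Delta\chi^n)(n+1)|\ge\kappa g/2$, and hence $|(K^{-1})_{n,n+1}|\ge cg$. Moreover,
\[
ZK^{-1}-K^{-1}Z=-K^{-1}(ZG-GZ)K^{-1}
\]
has rank at most two. Lemma~\ref{lem:rank} with $R=K^{-1}$, together with parts (ii) and (iii), yields
\[
N\,\E\,\Mix\ge c\,\frac{N^2\log N}{T\delta_{\max}} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand} (random measurements)}

Put $s=(N\tr\Delta^4)^{1/4}$. By Cauchy--Schwarz,
\[
\rad\le\|\Delta\|_F\le s .
\]
We first treat a deterministic $G$ for which these three quantities are comparable.

\begin{lemma}\label{lem:flat}
Under (A2), $\E\,\Mix\le C\|\Delta\|_F$. Moreover, for each $\kappa\in(0,1)$ there is $c>0$ such that
\[
\rad\ge\kappa s\ \text{ and }\ s^2\le cN
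\]
together imply $\E\,\Mix\ge c\min(1,\rad)$.
\end{lemma}
\begin{proof}
Diagonalizing $H^{(n)}$ gives
\[
q_n(\lambda)=\sum_k\frac{|y_k|^2}{(\mu_k-\lambda)^2},\qquad
\sum_k|y_k|^2\le\|D\Delta e_n\|^2 .
\]
Consequently,
\[
\int\min(1,q_n)\,d\lambda\le4\sum_k|y_k|\le4\sqrt N\,\|D\Delta e_n\| .
\]
By~\eqref{eq:eig}, $1-p_{nj}\le(1+a_n)\min(1,q_n)$. We apply Lemma~\ref{lem:avg} where $\lambda_j\ge a_n/2$, using the boundedness of $(1+a)f(a)$, and Lemma~\ref{lem:tail}(b) elsewhere. This gives
\[
\E\sum_jp_{nj}(1-p_{nj})\le C\sqrt N\,\|\Delta e_n\| .
\]
Averaging over $n$ proves the upper bound.

For the lower bound, use Lemma~\ref{lem:res} with $\epsilon=\kappa^2/8$. We may assume that $\E\,\Mix$ is below a sufficiently small constant, so part (i) applies. The expected number of ordered pairs that contain an index that is not good is at most $2\epsilon N^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:main}
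\E\sum_{l\ne n\text{ good}}|\Delta_{ln}|\ge N\,\rad-\sqrt{2\epsilon}\,Ns\ge\tfrac12N\,\rad .
\end{equation}

We next compare $\Delta\chi^n$ with $\Delta e_n$. Let $U$ have columns $\phi_j$, and obtain $W$ from $U$ by setting the entries with $p_{nj}>1/2$ to zero. Each row and column contains at most one such entry, so $\|W\|\le2$. Also $\|W\|_F^2\le2N\,\Mix$.

If $\lambda_j\in J$ and $n$ is calm at $\lambda_j$, then~\eqref{eq:eig} gives $p_{nj}>1/2$, $a_n\in J^+$, and
\[
p_{nj}\|\Delta(\chi^n-e_n)\|^2=\|\Delta DWe_j\|^2/a_n .
\]
Each $j$ arises in this way for at most one $n$. Lemma~\ref{lem:avg} therefore gives
\begin{align*}
\E\sum_{n\text{ calm}}\|\Delta(\chi^n-e_n)\|^2
&\le C\,\E\tr(D\Delta^2D\,WW^*)\\
&\le C\,\E\big(\|D\Delta^2D\|_F\|W\|_F\big)\\
&\le Cs^2(\E\,\Mix)^{1/2}.
\end{align*}
The last step uses $\E\|D\Delta^2D\|_F^2\le(\E a_n^2)\,s^4/N$. By Cauchy--Schwarz,
\[
\E\sum_{l\ne n\text{ good}}|(\Delta\chi^n)(l)-\Delta_{ln}|\le CNs\,(\E\,\Mix)^{1/4}.
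\]
When $\E\,\Mix$ is small enough, this is at most $\frac14N\,\rad$. Combining it with~\eqref{eq:main} and parts (ii) and (iii) of Lemma~\ref{lem:res} gives $\E\,\Mix\ge c\,\rad$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
In both schemes $G=\frac1m\sum_{k=1}^mv_kv_k^*$, where the $v_k$ are i.i.d.\ copies of a random vector $v$. For random times, $v(n)=e^{i\omega_nt}$ with $t$ uniform on $[0,T]$. For matrix multiplication, $v=S\varphi$ with $\varphi$ standard Gaussian in $\mathbb R^M$. In either case $v$ lies in a given proper subspace with probability zero, so $G$ is almost surely positive definite.

The matrix $\Sigma=\E vv^*$ has unit diagonal. By direct integration or by~\eqref{eq:decay}, its other entries satisfy $|\Sigma_{ln}|\le\pi/(T\delta_{\min}|l-n|)$. The hypotheses on $T$ and $m$ thus give
\[
\|\Sigma-I\|\le C\sqrt{N/m}\le1/2 .
\]

Let $Y_k=v_kv_k^*-\Sigma$. We have $\E\|v\|^8\le CN^4$ and $\E\big(\|v\|^2|u^*v|^2\big)\le CN$ for unit vectors $u$. For random times this follows from $\|v\|^2=N$, and for Gaussian vectors it follows from equivalence of moments. Hence $\E\tr Y_1^4\le CN^4$ and $\|\E Y_1^2\|\le CN$. Expanding the fourth power and using $|\tr(Y_1Y_2Y_1Y_2)|\le\tr(Y_1^2Y_2^2)$, we obtain
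\begin{align*}
\E\tr\Big(\sum_kY_k\Big)^4&\le m\,\E\tr Y_1^4+3m^2\tr\big((\E Y_1^2)^2\big)\\
&\le Cm^2N^3 .
\end{align*}
Together with the bound on $\Sigma-I$, this gives
\begin{equation}\label{eq:s4}
\E s^4\le CN^4/m^2 .
\end{equation}
The upper bounds on $\E\,\rad$ and $\E\,\Err$ now follow from Lemmas~\ref{lem:mix} and~\ref{lem:flat}.

For $l\ne n$ we have $\E|v(l)v(n)|^2\ge1$, by Wick's formula in the Gaussian case. Hence $v(l)\overline{v(n)}$ has variance at least $3/4$, and its fourth moment is bounded. The variable $x=G_{ln}-\Sigma_{ln}$ therefore satisfies $\E|x|^2\ge3/(4m)$ and $\E|x|^4\le C/m^2$. By H\"older's inequality, $\E|x|\ge c/\sqrt m$. Since $\E|x|\le2\,\E|\Delta_{ln}|$, we obtain $\E\,\rad\ge cN/\sqrt m$.

By~\eqref{eq:s4} and the Paley--Zygmund inequality, the event $\rad\ge cN/\sqrt m$ has probability bounded below. By Markov's inequality, this remains true if we also require $s\le CN/\sqrt m$ for a large enough $C$. On the resulting event, $\rad\ge\kappa s$ for a constant $\kappa$, and $s^2/N\le CN/m$ is as small as required. The lower bound in Lemma~\ref{lem:flat}, applied conditionally on $G$, completes the proof.
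\end{proof}

\end{document}
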